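# Value of One Simulated Run: Why does a finite prior beat 1/e?

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

How much does a decision-maker gain from knowing that her data come from one of a few given distributions? In *optimal stopping*, the natural baseline is the secretary rule, which earns a $1/e$ fraction of the expected maximum with no distributional knowledge. This fraction cannot be improved for an unknown i.i.d. distribution [6], or even for one drawn from a known prior of unrestricted support size [7].

Correa et al. [7] asked whether a small support helps. AmaniHamedani, Aouad, Işık, and Saberi showed that it does. Their main theorem [2, Theorem 2] gives absolute constants $c>0$ and $C>2$ such that, for every prior on $k$ distributions and every sufficiently long horizon, a polynomial-time algorithm has competitive ratio at least $1/e+c/C^k$.

We prove this theorem from scratch with *one integral and one symmetry argument*. The algorithm guesses a distribution at random, simulates one run from it, and uses the simulated maximum to shift the secretary cutoff slightly. Its ratio is at least $1/e+1/(16ek^2)$ at every horizon, and it never consults the prior. Separately, we give a short proof of the companion impossibility result [2, Theorem 3]. We do not revisit the approximation scheme of [2, Theorem 1].

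## 2. THE MODEL: MIXTURE OF WORLDS

We use the model of [2]. An instance consists of known distributions $\mathcal P_1,\dots,\mathcal P_k$ on $[0,\infty)$ with finite means, called *worlds*, and a known prior $\pi$. A hidden index $I\sim\pi$ is drawn, and the values
$$X_1,\dots,X_n\overset{\text{i.i.d.}}{\sim}\mathcal P_I$$
are revealed one at a time. An algorithm may accept one value, at the moment it appears, and earns $0$ if it accepts none. Its competitive ratio is $\mathbb E[\mathbf{ALG}]/\mathbb E[M]$, where $M=\max_iX_i$. We write $\mathbb E_h$ and $\Pr_h$ when the values are drawn from $\mathcal P_h$.

Two standard conventions use only the algorithm's own randomness.

* *Ties.* Every value, real or simulated, receives an independent uniform label that breaks ties in comparisons. A *record* is a real value that exceeds all earlier real values.
* *Arrival times* (as in [4]). The algorithm sorts $n$ independent uniform points of $[0,1]$ and calls the $i$-th smallest the arrival time of $X_i$. Within a world the values are i.i.d., so this is equivalent to drawing the values first and then giving each an independent uniform arrival time.

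**Related Work:** The argument outlined in [2] finds a dominant world by doubling and controls the loss in the others. Two later papers improve the bound. AmaniHamedani et al. [1] obtain $1/e+\Omega(k^{-2})$ by adapting the robustness–consistency algorithm of Bai et al. [3] to the world that contributes most to $\mathbb E[M]$. Fischer and Schewior [8] obtain $1/e+\Omega((k\log k)^{-2/3})$, with no claim of computational efficiency. They cut the values at $O(k\log k)$ quantiles, estimate collisions within the resulting buckets, and balance two stopping rules. Our rate thus equals that of [1] and is weaker than that of [8]. The contribution here is the simpler proof.

The shape of our rule, with two cutoff times and a value threshold, comes from [3] and from Kehne and Kesselheim [9], who also obtain their threshold by simulation. The closest analysis is [8, Lemma 3]. It already trades a linear gain against a quadratic loss, by splitting into cases according to the position of the threshold and comparing with two secretary rules. The largest sample is used as a threshold in [6, 11], and the probability $1/4$ below is familiar from the single-sample secretary problem [10].

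We simplify in two places. A single formula, (1), covers every position of the threshold, so correct and incorrect guesses need no separate analyses of the stopping rule. Using one simulated maximum then reduces the distributional part of the proof to asking which two of $2n$ values are largest. No dominant world, quantile, bucket, or limit in $n$ is needed.

## 3. OPTIMAL STOPPING: VALUE OF A RANDOM GUESS

For $n=1$, the algorithm **ALG** accepts the only value. For $n\ge2$, it sets $\varepsilon=1/(4k)$ and proceeds as follows.

1. Guess a world uniformly at random, simulate $n$ values from it, and let $\theta$ be the largest.
2. Give each value $x$ the *release time*
$$r(x)=\begin{cases}(1-\varepsilon)/e&\text{if }x>\theta,\\ (1+\varepsilon)/e&\text{otherwise.}\end{cases}$$
3. Accept the first record that arrives at or after its release time.

THEOREM 1. *For all $k,n\ge1$ and every instance,* **ALG** *runs in polynomial time¹ and satisfies, in each world $h$,*
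$$\mathbb E_h[\mathbf{ALG}]\ \ge\ \Big(\frac1e+\frac1{16ek^2}\Big)\,\mathbb E_h[M].$$

Averaging over $\pi$ and using $k^2\le3^k$ gives [2, Theorem 2] with $c=1/(16e)$, $C=3$, and $n_0=1$.

PROOF. The case $n=1$ is trivial. Let $n\ge2$, fix the world $h$, and let $M'$ be the second-largest real value.

*The integral.* Condition on $\theta$ and on the set of real values, so that only the arrival times are random. Put $s=r(M)$ and $s'=r(M')$. Since $r$ is nonincreasing, $s\le s'$, and no value other than $M$ is released before $s'$.

If $M$ arrives at time $t\ge s$, it is therefore accepted provided that no record arrives in $[s',t)$. This is certain if $t\le s'$ or if nothing arrives before $t$. Otherwise, it holds when the best value arriving before $t$ arrives before $s'$. That has probability $s'/t$, because this value's arrival time is uniform on $[0,t]$. Hence
$$\Pr[M\text{ is accepted}\mid\theta,\text{values}]\ \ge\ \int_s^1\min\Big\{1,\frac{s'}t\Big\}\,dt\ =\ (s'-s)+s'\ln\frac1{s'}.\tag{1}$$
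The first term equals $2\varepsilon/e$ on the event $S=\{M>\theta>M'\}$ and $0$ elsewhere. The second equals $(1+u)(1-\ln(1+u))/e$ with $u=\pm\varepsilon$. Since $\ln(1+u)\le u$, it is at least $(1-\varepsilon^2)/e$. Multiplying (1) by $M$ and taking expectations gives
$$e\cdot\mathbb E_h[\mathbf{ALG}]\ \ge\ (1-\varepsilon^2)\,\mathbb E_h[M]+2\varepsilon\,\mathbb E_h[M\mathbf 1_S].\tag{2}$$

*The symmetry.* With probability $1/k$ the guess is $h$, and then the $2n$ real and simulated values are i.i.d. Given the set of these $2n$ values, the largest is real and the second largest is simulated with probability $\frac12\cdot\frac n{2n-1}\ge\frac14$. In that case $S$ holds and $M$ is the largest of all $2n$ values. The largest of $2n$ draws has mean at least $\mathbb E_h[M]$, so
$$\mathbb E_h[M\mathbf 1_S]\ \ge\ \frac1{4k}\,\mathbb E_h[M]\ =\ \varepsilon\,\mathbb E_h[M].$$
Substituting into (2) yields $e\cdot\mathbb E_h[\mathbf{ALG}]\ge(1+\varepsilon^2)\,\mathbb E_h[M]$. ∎

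¹ The algorithm makes one guess, draws $n$ samples from a known distribution and $3n$ uniform numbers, and performs $O(n\log n)$ comparisons.

### 3.1 Many Worlds: Limits of the Prior

The advantage over $1/e$ must vanish as $k$ grows. The next statement is independent of Theorem 1.

THEOREM 2. *For every $k\ge1$ and $q\in(0,1]$, there is an explicit instance with $k$ worlds on which, for every $n\ge1$, every stopping rule $\sigma$ satisfies*
$$\frac{\mathbb E[X_\sigma]}{\mathbb E[M]}\ \le\ (1+nq)\Big(\frac1e+\frac1n+\frac2{knq}\Big).$$

For $q=1/k$, the instance depends only on $k$ and the bound is at most $1/e+3/n+4n/k$. Taking $n\ge\lceil3/\delta\rceil$ gives the bound $1/e+\delta+O\big((n\log(1/\delta)+n\log n)/k\big)$ of [2, Theorem 3], and shows that its logarithms can be dropped. For $q=1/(n\sqrt k)$ and $n\ge\sqrt k$, we recover the bound $1/e+O(k^{-1/2})$ of [1]. A finer choice of prior gives $1/e+O(k^{-2/3})$ in [8].

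The worlds below are nested, as in [1, 2, 3], and are essentially the geometric worlds of [8]. Earlier analyses use the Bayesian dynamic program [2], a dual martingale [1], or the posterior value of stopping [8]. We instead compare the stopping probabilities of one rule in adjacent worlds. The final weighted sum is in the spirit of the linear-programming proof of the secretary bound [5].

PROOF. Let $L=k+1$, and let $\mathcal P_0$ be the point mass at $0$. For $h=1,\dots,k$, a draw from $\mathcal P_h$ equals $L^h$ with probability $q$ and is otherwise a draw from $\mathcal P_{h-1}$. Set $\pi_h=L^{-h}/Z$, where $Z=\sum_{h=1}^kL^{-h}$.

We may assume that $\sigma$ is defined on all sequences and always stops by step $n$. Define
$$a_{h,t}=\Pr\nolimits_h[\sigma=t,\ X_t=L^h],\qquad b_{h,t}=\Pr\nolimits_h[\sigma=t],$$
and let $A_t$ and $B_t$ be their averages over $h=1,\dots,k$. Note that $\sum_tB_t=1$.

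In world $h$, the event $\{\sigma\ge t\}$ is independent of $X_t$, so $a_{h,t}\le q\Pr_h[\sigma\ge t]$. Averaging gives
$$A_t\le q\sum_{j\ge t}B_j.\tag{3}$$
Also, the first $t$ values all miss $L^h$ with probability $(1-q)^t$, and they are then i.i.d. from $\mathcal P_{h-1}$. Thus $b_{h,t}\ge a_{h,t}+(1-q)^tb_{h-1,t}$. The average of $b_{h-1,t}$ over $h$ is at least $B_t-b_{k,t}/k$, so
$$A_t\le\big(1-(1-q)^t\big)B_t+\frac{b_{k,t}}k\le qtB_t+\frac{b_{k,t}}k.\tag{4}$$

Let $w(x)=\min\{1,\ln(n/x)\}$ for $0<x\le n$. Multiply (4) by $w(t)$ and (3) by $1-w(t)$, add, and sum over $t$:
$$\sum_tA_t\ \le\ \frac1k+q\sum_jB_j\Big[jw(j)+\sum_{t\le j}\big(1-w(t)\big)\Big].$$
The function $1-w$ is nondecreasing with values in $[0,1]$. Hence the bracket is at most $1+g(j)$, where $g(x)=xw(x)+\int_0^x(1-w(y))\,dy$. We have $g(x)=x$ for $x\le n/e$ and $g'(x)=0$ for $x>n/e$. Therefore $g\le n/e$, and
$$\sum_tA_t\le\frac1k+q\Big(\frac ne+1\Big).$$

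In world $h$, every value other than $L^h$ is at most $L^{h-1}$. Since $\pi_hL^h=1/Z$ and $(1-q)^n\le1/(1+nq)$, we obtain
$$\mathbb E[X_\sigma]\le\frac kZ\Big(\sum_tA_t+\frac1L\Big)\le\frac kZ\Big(\frac{nq}e+q+\frac2k\Big),$$
$$\mathbb E[M]\ge\frac kZ\big(1-(1-q)^n\big)\ge\frac kZ\cdot\frac{nq}{1+nq}.$$
Dividing completes the proof. ∎

### 3.2 Future Work

The optimal advantage over $1/e$ is $k^{-2/3+o(1)}$ [8], and the known rules that attain it use far-tail quantiles of every world. Theorem 1 obtains order $k^{-2}$ from a single simulated run. It would be interesting to determine how many simulated runs are needed to reach the optimal exponent.
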